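# Piggyback Privacy From Low-Rank Compression: The Exact High-Dimensional Rényi Curve at Fixed Rank and a Spectral Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—A device in federated learning can shorten its uplink by adding Gaussian noise to its update and sending only the leading singular values and vectors. This truncation is usually treated as post-processing and given no privacy credit. We determine its exact credit in high dimension. Let updates be $m\times n$ matrices of Frobenius norm at most $C$, any two of which are adjacent. Fix the transmitted rank $r$, let $m/n\to\gamma\in(0,1]$, and write the noise level as $\sigma=C/(\theta(mn)^{1/4})$ with $\theta$ fixed. For every order $\alpha>1$, the worst-case Rényi privacy loss converges to**

$$-\frac{r}{2(\alpha-1)}\log\Big(1-\alpha(\alpha-1)\frac{4(\gamma^{1/4}+\gamma^{-1/4})^2\theta^2}{(1-\theta^2)^2}\Big)$$

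**if $\theta<1$ and the logarithm is defined, and it diverges otherwise. Approximate differential privacy with bounded parameters holds exactly when $\theta<1$, which is the Baik–Ben Arous–Péché threshold. Uncoded transmission at a fixed signal-to-noise ratio does not move this threshold. The proof rests on a total variation limit theorem for the leading singular triples of a subcritical signal plus Gaussian noise. It also gives the asymptotically least artificial noise in closed form.**

***Index Terms*—Federated learning, piggyback differential privacy, low-rank compression, random matrices.**

## I. Introduction

Mobile devices in federated learning (FL) must limit both the energy they spend on uploads and the information those uploads reveal. Compression addresses the first concern, and artificial noise calibrated for differential privacy (DP) addresses the second. Chen et al. [1] proposed to let DP piggyback on compression and channel noise, so that as little artificial noise as possible is needed. They considered random sparsification and quantization, argued for injecting the noise before compression, and named low-rank compression [2] as a further candidate.

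Low-rank truncation differs from random sparsification in an essential way. A random mask ignores the data, whereas the singular value decomposition (SVD) searches for the signal. Once a signal exceeds the Baik–Ben Arous–Péché (BBP) threshold [3], [4], the leading singular vectors find it. Below the threshold they are nearly orthogonal to it. This does not imply privacy, which concerns the likelihood ratio of the whole output, including its far tails.

We therefore ask: *what exactly is the least noise that makes the truncated SVD of a noisy update private, and where does privacy break down?* We answer both parts for fixed rank and proportionally growing dimensions, with Frobenius clipping and an exact SVD. The contributions are the following.

- We identify the law of the output up to vanishing total variation distance, for subcritical signals of any rank whose Frobenius norm is at most a constant times the threshold. The singular vectors behave as orthonormalized Gaussian vectors with an explicit covariance. The singular values reveal nothing.
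- We obtain the limiting worst-case Rényi DP (RDP) curve at every order. Opposite rank-one updates are asymptotically the worst pair.
- We prove that approximate DP has a phase transition at the BBP threshold, with or without channel noise of fixed power.
- We give the asymptotically least artificial noise. Its variance is of order $1/n$ times that of the Gaussian mechanism. For small budgets and a noiseless link, the estimation error matches that of the Gaussian mechanism, with $r(m+n)$ symbols instead of $mn$.

Section II reviews earlier work and Section III fixes the model. Section IV presents the privacy results. Section V treats noise minimization and accuracy, Section VI evaluates the formulas, and Section VII concludes. Longer proofs are in the appendices.

## II. Related Work

*Privacy From Compression:* Amplification is known for random coordinate selection [5] and for taking signs after Gaussian noise [6]. Channel noise is used as a privacy resource in [8]. Closest to our mechanism, Hu et al. [7] prove finite-size amplification bounds when a noisy matrix is multiplied by a random low-rank matrix. They condition on the projection and obtain a Gaussian mechanism with smaller sensitivity. That step requires a data-independent subspace. Here the subspace is itself the leak.

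*Private Spectral Methods:* Gaussian perturbation followed by spectral truncation is analyzed in [9], [10], where privacy is inherited from the full noisy matrix. In our scaling, that bound on the RDP loss grows linearly in $n$. Yun and Dudeja [11] obtain exact high-dimensional privacy for principal components sampled by the exponential mechanism, on a given dataset with a spectral gap. Their limit is a Gaussian shift. Ours is a Gaussian covariance model, and it is uniform over the clipping ball.

*Spiked Random Matrices:* The threshold for rectangular matrices is established in [4]. For finite-rank spiked covariance matrices, Bloemendal et al. [12] show that components of non-outlier eigenvectors have inflated variance along a subcritical spike. The variances in Theorem 1 agree with theirs. Privacy requires more than such weak limits, namely the joint law of the entire output and exponential moments of its log-likelihood ratio. Our use of a second moment below the threshold follows the idea of [13]. Other borrowed techniques are credited where they appear.

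## III. System Model and Preliminaries

### A. System Model

A device holds an update $G\in\mathbb R^{m\times n}$, $m\le n$, clipped so that $\|G\|_F\le C$. It forms $G+\sigma Z$, where $Z$ has independent standard Gaussian entries. It computes the $r$ largest singular values $s=(s_1,\dots,s_r)$ and the corresponding singular vectors $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$. Each pair $(u_i,v_i)$ is multiplied by an independent uniform sign. The mechanism outputs $(U,s,V)$.

Throughout, $r$ is fixed, $n\to\infty$ and $m/n\to\gamma\in(0,1]$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm, and set

$$\omega=(mn)^{1/4},\quad \tau=(m/n)^{1/4},\quad A=\frac{G}{\sigma\omega},\quad \theta=\frac{C}{\sigma\omega}.$$

Let $c_n=\tau+\tau^{-1}$, with limit $c=\gamma^{1/4}+\gamma^{-1/4}$, and let $s_+=\sqrt m+\sqrt n=c_n\omega$. The output law is $\mathbb P_A$. In proofs we scale to $\sigma=1$, and unmarked expectations and $o_P$ terms refer to $A=0$.

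### B. Wireless Communication Model

As in [1], transmission is uncoded. After channel inversion the server receives

$$\hat x_i=\sqrt m\,u_i+\sqrt\nu\,z_i,\qquad \hat y_i=\sqrt n\,v_i+\sqrt\nu\,z_i',\qquad i\le r. \tag{1}$$

The vectors $z_i,z_i'$ are independent standard Gaussians, and $\nu\ge0$ is the inverse signal-to-noise ratio. Any privacy guarantee for $(U,s,V)$ also holds for (1).

### C. Differential Privacy Preliminaries

We protect against any change of the clipped update. The RDP loss of order $\alpha>1$ is

$$\epsilon_n(\alpha,\theta)=\sup_{\|A\|_F,\|A'\|_F\le\theta}\ \frac1{\alpha-1}\log\int\Big(\frac{d\mathbb P_A}{d\mathbb P_{A'}}\Big)^{\alpha}d\mathbb P_{A'} .$$

It is nondecreasing in $\theta$. The mechanism is $(\epsilon,\delta)$-DP if $\mathbb P_A(E)\le e^\epsilon\mathbb P_{A'}(E)+\delta$ for all such pairs and all events $E$. RDP losses add over rounds, and a loss $\epsilon$ at order $\alpha$ implies $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP [14]. Releasing $G+\sigma Z$ has loss $2\alpha C^2/\sigma^2$.

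### D. Random Matrix Preliminaries

We use the following standard facts, together with the majorization inequalities of Ky Fan and Horn [15].

**(F1)** The singular frames of $Z$ are Haar distributed and independent of each other and of the singular values. The latter have density proportional to $\prod_{i<j}(s_i^2-s_j^2)\prod_i s_i^{n-m}e^{-s_i^2/2}$ on $s_1>\dots>s_m>0$.

**(F2)** Put $x_\pm=1\pm\sqrt\gamma$. The empirical law of the $s_j^2/n$ converges in probability to the Marchenko–Pastur law $\mu$ on $[x_-^2,x_+^2]$, and $s_i/\sqrt n\to x_+$ in $L^2$ for fixed $i$ [16]. For $x\ge x_+$,

$$J'(x):=x-\frac{1-\gamma}{x}-\gamma\int\frac{2x\,d\mu(y)}{x^2-y}=\frac{\sqrt{(x^2-x_+^2)(x^2-x_-^2)}}{x}.$$

Let $J(x)=\int_{x_+}^xJ'$, and let $J=0$ below $x_+$.

**(F3)** The vector of singular values is 1-Lipschitz in the Frobenius norm, and $\mathbb Es_1\le s_+$. A 1-Lipschitz function $g$ of $Z$ satisfies $\log\mathbb Ee^{t(g-\mathbb Eg)}\le t^2/2$ [17].

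**(F4)** For fixed $k\ge r$ and large $m$, the first $k$ rows $U_1$ of a Haar $m\times r$ frame have density $O(m^{kr/2})\det(I-U_1^TU_1)^{(m-k-r-1)/2}$ on $\|U_1\|<1$ [18].

**(F5)** Marginals of log-concave functions are log-concave. Isotropic log-concave densities on $\mathbb R^r$ are uniformly bounded [19]. If log-concave densities converge weakly to a law with a density, they converge in total variation [20].

## IV. Piggyback DP From Low-Rank Compression

### A. Overview and the Exact Likelihood Ratio

The analysis starts from the fact that, given the output, the discarded part of the matrix has a log-concave law. Let $U_\perp,V_\perp$ complete $U,V$ to orthogonal matrices, and define

$$X=U\operatorname{diag}(s)V^T,\quad A_\perp=U_\perp^TAV_\perp,\quad M_A=\omega U^TAV,$$

$$N_A=\begin{pmatrix}0&\tau A\\ \tau^{-1}A^T&0\end{pmatrix},\quad T_A=I-N_A,\quad w_i=\binom{\sqrt m\,u_i}{\sqrt n\,v_i},$$

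$$\Pi(A)=\omega^2\big(\|U^TA\|_F^2+\|AV\|_F^2\big)=\sum_i|N_Aw_i|^2 .$$

A block-diagonal conjugation makes $N_A$ symmetric. Hence, for $\|A\|<1$, we have $\det T_A=\det(I-AA^T)$ and $\|T_A^{-1}\|\le1/(\tau(1-\|A\|))$.

*Lemma 1:* The likelihood ratio $\ell_A=d\mathbb P_A/d\mathbb P_0$ equals $\exp(q(A)-f_s(A_\perp))$, where

$$q(A)=\omega\langle A,X\rangle-\tfrac12\Pi(A)+\tfrac12\|M_A\|_F^2 . \tag{2}$$

Here $e^{-f_s(H)}=F(s,H)/F(s,0)$ for a jointly log-concave function $F$, and $F(\cdot,0)$ is proportional to the null density of $s$. The function $f_s$ is convex and nonnegative. It depends only on singular values and is monotone under their weak majorization.

*Proof:* Under $\mathbb P_0$, let $B=U_\perp^TZV_\perp$. By (F1), $(s,B)$ is independent of $(U,V)$ and has density proportional to $\psi(s,B)e^{-\|B\|_F^2/2}$, where

$$\psi(s,B)=e^{-|s|^2/2}\prod_{i<j\le r}(s_i^2-s_j^2)\prod_{i\le r}\det\begin{pmatrix}s_iI&B\\B^T&s_iI\end{pmatrix}$$

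on the convex set $s_1>\dots>s_r>\|B\|$, and $\psi=0$ elsewhere. Each factor is log-concave. By (F5), so is $F(s,H)=\int\psi(s,B)e^{-\|B-\omega H\|_F^2/2}dB$, and

$$e^{-f_s(H)}=\mathbb E\big[e^{\omega\langle H,B\rangle-\omega^2\|H\|_F^2/2}\,\big|\,s\big]. \tag{3}$$

Now $\ell_A=\mathbb E[e^{\omega\langle A,Z\rangle-\omega^2\|A\|_F^2/2}\mid U,s,V]$. The formula follows from $Z=X+U_\perp BV_\perp^T$ and $\omega^2(\|A\|_F^2-\|A_\perp\|_F^2)=\Pi(A)-\|M_A\|_F^2$.

Finally, $f_s$ is convex, vanishes at zero, and is invariant under left and right orthogonal multiplication. These properties imply the remaining assertions. ∎

Put $Q_A(w)=\frac12\sum_i(|w_i|^2-|T_Aw_i|^2)$. Expanding the squares rewrites (2) as

$$q(A)=Q_A(w)+\sum_i(s_i-s_+)(M_A)_{ii}+\tfrac12\|M_A\|_F^2 . \tag{4}$$

### B. What the Server Sees

Let $\mathcal A(\beta,L)=\{A:\|A\|\le\beta,\ \|A\|_F\le L\}$. For $\|A\|<1$, let $(x_i,y_i)$, $i\le r$, solve

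$$x_i=\tau Ay_i+\xi_i,\qquad y_i=\tau^{-1}A^Tx_i+\xi_i', \tag{5}$$

with independent standard Gaussian vectors $\xi_i,\xi_i'$. The pairs are independent with law $\mathcal N(0,(T_A^TT_A)^{-1})$. Write $\Gamma=(x_1,\dots,x_r)$ and $\Gamma'=(y_1,\dots,y_r)$.

*Theorem 1:* Fix $\beta\in(0,1)$ and $L$. Let $s^0$ be the top $r$ singular values of an independent copy of $\sigma Z$. Uniformly over $A\in\mathcal A(\beta,L)$, the total variation distance between $\mathbb P_A$ and the law of

$$\big(\Gamma(\Gamma^T\Gamma)^{-1/2},\ s^0,\ \Gamma'(\Gamma'^T\Gamma')^{-1/2}\big)$$

tends to zero.

*Proof:* See Appendix C.

### C. The Exact Rényi Curve

Put $b(\theta)=2c\theta/(1-\theta^2)$. Call $(\alpha,\theta)$ *admissible* if $\theta<1$ and $\alpha(\alpha-1)b(\theta)^2<1$. We first find the worst pair in model (5). Let $\varphi_A$ be the density of one pair $(x_i,y_i)$, and set

$$R(A,A')=\int\varphi_A^\alpha\varphi_{A'}^{1-\alpha},\quad A_\alpha=\alpha A-(\alpha-1)A',\quad D=\sqrt{\alpha(\alpha-1)}\,(A-A').$$

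*Lemma 2:* Fix an admissible $(\alpha,\theta)$. Then $(2\alpha-1)\theta<1$. Moreover, there is $\eta>0$ such that, for large $n$ and all $\|A\|_F,\|A'\|_F\le\theta$,

$$\Omega:=T_{A_\alpha}^TT_{A_\alpha}-N_D^TN_D\succeq\eta I,\qquad R(A,A')\le\Big(1-\frac{4\alpha(\alpha-1)c_n^2\theta^2}{(1-\theta^2)^2}\Big)^{-1/2}.$$

The second inequality is an equality when $A=-A'$ has rank one and norm $\theta$.

*Proof:* Since $c\ge2$, admissibility gives

$$(2\alpha-1)^2\theta^2<\theta^2+(1-\theta^2)^2/4=(1+\theta^2)^2/4<1.$$

Expanding shows that $\Omega=\alpha T_A^TT_A-(\alpha-1)T_{A'}^TT_{A'}$. When $\Omega\succ0$, Gaussian integration gives

$$R=(\det T_A)^\alpha(\det T_{A'})^{1-\alpha}(\det\Omega)^{-1/2}.$$

For the opposite rank-one pair, $\Omega$ is the identity apart from the block

$$\begin{pmatrix}1+\theta^2\tau^{-2}&-(2\alpha-1)c_n\theta\\-(2\alpha-1)c_n\theta&1+\theta^2\tau^2\end{pmatrix}.$$

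Its determinant is $(1-\theta^2)^2-4\alpha(\alpha-1)c_n^2\theta^2$, which has a positive limit. This proves the equality case.

For a general pair, put $W=N_DT_{A_\alpha}^{-1}=\sum_{j\ge0}N_DN_{A_\alpha}^j$, so that $\Omega=T_{A_\alpha}^T(I-W^TW)T_{A_\alpha}$. Use $A$ and $A''=-A'$ as variables. Both $A_\alpha$ and $D$ are positive combinations of them. Thus $\operatorname{tr}(W^TW)^k$ is a nonnegative combination of traces of words in $A,A''$ and their transposes, each of length $l\ge2$.

Such a trace has absolute value at most $\theta^l$. It equals $\theta^l$ when $A=A''$ has rank one and norm $\theta$. That pair therefore maximizes every $\operatorname{tr}(W^TW)^k$, and hence also $\|W\|$. For that pair $\|W\|$ stays below a constant less than one, which proves $\Omega\succeq\eta I$.

With $h(A)=-\log\det T_A=\sum_k\operatorname{tr}(AA^T)^k/k$, we now have

$$\log R=\big[h(A_\alpha)-\alpha h(A)+(\alpha-1)h(A'')\big]+\sum_{k\ge1}\frac{\operatorname{tr}(W^TW)^k}{2k}.$$

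The bracket also has nonnegative coefficients. Its only subtraction affects $\operatorname{tr}(AA^T)^k$, whose coefficient is $(\alpha^{2k}-\alpha)/k\ge0$. All series converge absolutely by comparison with the rank-one pair, and that pair maximizes every term. ∎

Convergence in total variation does not control Rényi divergence. Exponentially rare events, on which a singular value leaves the bulk and its vectors align with the update, could dominate the integral. The next theorem shows that they do not, anywhere in the admissible region.

*Theorem 2:* For fixed $\alpha>1$ and $\theta>0$,

$$\lim_{n\to\infty}\epsilon_n(\alpha,\theta)=-\frac{r}{2(\alpha-1)}\log\big(1-\alpha(\alpha-1)b(\theta)^2\big) \tag{6}$$

if $(\alpha,\theta)$ is admissible. Otherwise $\epsilon_n(\alpha,\theta)\to\infty$.

*Proof:* See Appendix D.

### D. The Phase Transition and Wireless Channel Noise

*Theorem 3:* Fix $\theta>0$ and $\nu\ge0$. The following statements hold both for $(U,s,V)$ and for the channel output (1).

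1. If $\theta<1$, then for every $\delta>0$ there is a finite $\epsilon$ such that the output is $(\epsilon,\delta)$-DP for all large $n$.
2. If $\theta\ge1$, then for every finite $\epsilon$ and every $\delta<1$, the output fails to be $(\epsilon,\delta)$-DP for all large $n$.

*Proof:* If $\theta<1$, then $(\alpha,\theta)$ is admissible for $\alpha$ close to one. Apply Theorem 2 and convert RDP to DP.

If $\theta\ge1$, take $a<1$, unit vectors $\mathbf a,\mathbf b$, and $A=\pm a\,\mathbf a\mathbf b^T$. In model (5), $\Gamma^T\Gamma/m$ and $\Gamma'^T\Gamma'/n$ tend to $I$. By Theorem 1, $(\langle\mathbf a,\hat x_1\rangle,\langle\mathbf b,\hat y_1\rangle)$ converges to a centered Gaussian with covariance

$$\nu I+\frac1{(1-a^2)^2}\begin{pmatrix}1+a^2\gamma^{1/2}&\pm ca\\ \pm ca&1+a^2\gamma^{-1/2}\end{pmatrix}.$$

Its correlation tends to $\pm1$ as $a\uparrow1$. Given $\zeta>0$, choose $a$ close enough to one. For large $n$, the two coordinates then have equal signs with probability above $1-\zeta$ under one input and below $\zeta$ under the other. DP would require $1-\zeta\le e^\epsilon\zeta+\delta$, which is false for small $\zeta$. ∎

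### E. Some Insights

As $\theta\to0$, the limit (6) is asymptotic to $2\alpha rc^2\theta^2$. This is the loss of the Gaussian mechanism multiplied by

$$\kappa=\frac{r(\sqrt m+\sqrt n)^2}{mn}.$$

Asymptotically, $\kappa$ is the fraction of the noise energy that truncation keeps. For square matrices it is twice the fraction of symbols sent. Counting transmitted symbols would therefore overstate the privacy of low-rank compression.

The position of the noise also matters. Truncation leaves a rank-one update unchanged, so truncating first and then adding $\sigma Z$ has loss exactly $2\alpha C^2/\sigma^2$, with no amplification.

Finally, the coordinate clipping set $\{|G_{ij}|\le C/\sqrt{mn}\}$ used in [1] lies in our ball and contains opposite rank-one matrices of every norm up to $C$. Theorems 2 and 3 hold for it unchanged.

## V. Noise Minimization and Accuracy

### A. The Least Artificial Noise

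*Corollary 1:* Fix $\alpha>1$ and a per-round RDP budget $\epsilon>0$. The least noise level that meets this budget is

$$\sigma^*=(1+o(1))\,\frac{C}{(mn)^{1/4}}\cdot\frac{c+\sqrt{c^2+b_*^2}}{b_*},\qquad b_*^2=\frac{1-e^{-2(\alpha-1)\epsilon/r}}{\alpha(\alpha-1)}. \tag{7}$$

*Proof:* Each $\epsilon_n(\alpha,\cdot)$ is nondecreasing. Its limit increases continuously and strictly from $0$ to $\infty$ on the admissible interval. Hence the largest feasible $\theta$ converges to the root $\theta_*$ of $b(\theta)=b_*$. Solving this quadratic equation gives (7). ∎

### B. Estimation at the Server

The server can estimate the update from (1) without the singular values. Define

$$\hat G=\frac{\sigma\sqrt{mn}}{r(\sqrt m+\sqrt n)}\sum_{i\le r}\hat x_i\hat y_i^T .$$

*Proposition 1:* Fix $\theta<1$. Uniformly over $\|G\|_F\le C$,

$$\big\|\mathbb E_A\hat G-G(I-A^TA)^{-2}\big\|_F=o(C),\qquad \mathbb E_A\|\hat G\|_F^2=(1+\nu)^2\,\frac{mn\,\sigma^2}{\kappa}.$$

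*Proof:* See Appendix D.

The device can cancel the factor $(I-A^TA)^{-2}$. Before adding noise, it replaces each singular value $a$ of $A$ by the solution $\tilde a\in[0,a]$ of $\tilde a/(1-\tilde a^2)^2=a$. The update stays in the clipping ball, and the bias becomes $o(C)$.

The uncompressed Gaussian mechanism with the same budget has mean squared error $2\alpha mnC^2/\epsilon$. At noise level (7), the ratio of our error to this one converges to

$$(1+\nu)^2\,\frac{\epsilon}{2\alpha rc^2\theta_*^2}, \tag{8}$$

which tends to $(1+\nu)^2$ as $\epsilon\to0$. At equal power per symbol, transmit energy is multiplied by $r(m+n)/(mn)$. This comparison omits the energy of computing the SVD.

## VI. Numerical Illustration

Table I evaluates (7) and (8) for $m=n=1024$, $\alpha=8$, $\epsilon=0.01$ and $\nu=0$. The low-rank entries are values of the limit formulas, not measurements or finite-size certificates.

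**TABLE I. Noise, uplink length and error at equal RDP budget**

| Scheme | $\sigma/C$ | Symbols | Relative mean squared error |
|---|---|---|---|
| Gaussian mechanism | 40.0 | 1,048,576 | 1 |
| Rank 4 | 5.04 | 8,192 | 1.018 |
| Rank 1 | 2.59 | 2,048 | 1.072 |

## VII. Conclusion & Future Work

At fixed rank and in high dimension, SVD truncation turns a Gaussian shift into the Gaussian covariance model (5). This determines the RDP curve, the least artificial noise, and a privacy transition at the BBP threshold.

The results are asymptotic and give no explicit error rates. They concern an exact SVD, and do not cover warm-started power iteration or error feedback. With channel noise we have determined the threshold, while (6) is only an upper bound on the curve. The exact curve in that case remains open.

## Appendix A: Auxiliary Estimates

Assume throughout the appendices that $n$ is large. We first recall a Gaussian comparison, following the polar decomposition argument in [21].

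Let $\Gamma$ be a standard Gaussian $m\times k$ matrix, $k\le m$. Write $\Gamma=OS^{1/2}$, where $S=\Gamma^T\Gamma$ and $O$ is an independent Haar frame. Since $\mathbb E\operatorname{tr}S=km$ and $\mathbb E\operatorname{tr}S^2=km(m+k+1)$, Hölder's inequality shows that $\mathbb ES^{1/2}$ is a multiple of $I$ with coefficient at least $\sqrt{m_k}$, where $m_k=m^2/(m+k+1)\ge m/3$. For convex $\Phi$, Jensen's inequality and monotonicity of $t\mapsto\mathbb E\Phi(t\Gamma)$ on $t\ge0$ give

$$\mathbb E\Phi(O)\le\mathbb E\Phi(\Gamma/\sqrt{m_k}). \tag{9}$$

Define $n_k$ in the same way. Apply (9) on both sides, using $\mathbb Ee^{tgg'}=(1-t^2)^{-1/2}$ for independent standard Gaussians $g,g'$. If $H'$ has rank at most $k$ and $O,O'$ are independent Haar orthogonal matrices, then

$$\mathbb Ee^{\langle H,OH'O'\rangle}\le\prod_{i,j}\Big(1-\frac{s_i(H)^2s_j(H')^2}{m_kn_k}\Big)^{-1/2}, \tag{10}$$

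provided every bracket is positive.

*Lemma 3:* For all $t,L>0$ there is $\zeta>0$ such that $\mathbb Ee^{t\Pi(H)}$ and $\mathbb Ee^{t\omega\langle H,X\rangle}$ are $O(1)$, uniformly over $H\in\mathcal A(\zeta,L)$.

*Proof:* By (9), $\mathbb Ee^{t\omega^2\|U^TH\|_F^2}\le\prod_i(1-6t\omega^2s_i(H)^2/m)^{-r/2}$, which is bounded for small $\zeta$. The term involving $V$ is independent and is bounded in the same way.

For the second expectation, condition on $s$. On $\{s_1\le3\sqrt n\}$ apply (10). The complement has probability at most $e^{-n/2}$, and the exponent is at most $tr\zeta\omega s_1$. By Cauchy–Schwarz and (F3), its contribution vanishes for small $\zeta$. ∎

Let $\bar A$ be the $(m-r)\times(n-r)$ diagonal matrix of the $m-r$ largest singular values of $A$.

*Lemma 4:* Always $f_s(A_\perp)\le f_s(\bar A)$. For $\zeta\in(0,1)$, with probability at least $1-2r/(m\zeta)$, also $f_s(A_\perp)\ge f_s((1-\zeta)^2\bar A)$.

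*Proof:* Projections do not increase singular values, which gives the first claim.

Write $A=\sum_{i\le m}a_i\mathbf a_i\mathbf b_i^T$ with $a_i$ decreasing. The variables $\xi_i=|U^T\mathbf a_i|^2$ are exchangeable with mean $r/m$, so their running averages form a reverse martingale. By Doob's inequality, all these averages are at most $\zeta$ with probability at least $1-r/(m\zeta)$. On that event, Ky Fan's principle and summation by parts give, for every $k$,

$$\sum_{i\le k}s_i\big((I-UU^T)A\big)\ge\sum_{i\le k}a_i(1-\xi_i)\ge(1-\zeta)\sum_{i\le k}a_i .$$

Condition on $U$ and repeat the argument on the right with $V$. Then use the monotonicity in Lemma 1. ∎

*Lemma 5:* (a) For fixed $L$, uniformly over $t\in\mathbb R^r$ with $|t|\le L\sqrt n$,

$$\log\mathbb Ee^{\sum_it_i(s_i-s_+)}\le\frac{m^{-1/2}+n^{-1/2}}{24}\sum_i|t_i|^3+o(\sqrt n)\,|t|.$$

(b) The covariance matrix $\Sigma$ of $s$ satisfies $n\lambda_{\min}(\Sigma)\to\infty$.

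*Proof:* (a) By (F2) and (F3), the left side is at most $o(\sqrt n)|t|+|t|^2/2$. It therefore suffices to prove the bound with error $o(n)$. Indeed, use that bound for $|t|\ge\zeta\sqrt n$ and the preceding one otherwise, then let $\zeta\downarrow0$.

We use the standard large deviation argument of [22]; see [23] for joint large deviations. By (F1), the density of $x=s/\sqrt n$ is proportional to

$$\prod_{i<j}(x_i^2-x_j^2)\prod_ix_i^{n-m}e^{-nx_i^2/2}\ \mathbb E\Big[\prod_{i,l}(x_i^2-z_l^2);\ z_1<x_r\Big], \tag{11}$$

where $\sqrt n\,z_l$ are the singular values of an $(m-r)\times(n-r)$ Gaussian matrix. For $x\ge x_+$, let

$$\phi(x)=-x^2/2+(1-\gamma)\log x+\gamma\int\log(x^2-y)\,d\mu(y)=\phi(x_+)-J(x).$$

For Lipschitz $g$, the sum $\sum_lg(z_l)$ is an $O(1)$-Lipschitz function of the matrix. Its log-exponential moment is thus its mean plus $O(1)$. Replace each factor in the expectation in (11) by $\max\{x_i^2-z_l^2,\zeta\}$ and apply (F2). On $[x_+-\zeta,K]^r$, this bounds (11) by

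$$\exp\Big(nr\phi(x_+)-n\sum_iJ(x_i)+n\,o_\zeta(1)+o(n)\Big),$$

where $o_\zeta(1)\to0$ as $\zeta\downarrow0$. Integrating over ordered points of $[x_++\zeta,x_++2\zeta]^r$ and using (F2) shows that the total integral of (11) is at least $\exp(nr\phi(x_+)-n\,o_\zeta(1)-o(n))$.

The same concentration bound gives $\mathbb P(x_r<x_+-\zeta)\le e^{-c_\zeta n^2}$ for some $c_\zeta>0$. By (F3), the region $x_1>K$ contributes negligibly for large $K$. With $y_i=|t_i|/\sqrt n$, the log-moment is therefore at most

$$n\sum_i\sup_{x\ge x_+}\{y_i(x-x_+)-J(x)\}+o(n).$$

The inverse of $J'$ is $u\mapsto\sqrt{1+u^2/4}+\sqrt{\gamma+u^2/4}$, which is at most $x_++(1+\gamma^{-1/2})u^2/8$. Integrating, each supremum is at most $(1+\gamma^{-1/2})y_i^3/24$.

(b) For $i\le r$, the logarithmic derivative in $s_i$ of the density in (F1) is $\Xi_i=\Xi_i^0+\Xi_i^+-\Xi_i^-$, where

$$\Xi_i^0=-s_i+\frac{n-m}{s_i}+\sum_{j>r}\frac{2s_i}{s_i^2-s_j^2},\quad \Xi_i^+=\sum_{i<j\le r}\frac{2s_i}{s_i^2-s_j^2},\quad \Xi_i^-=\sum_{j<i}\frac{2s_i}{s_j^2-s_i^2}.$$

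All terms are integrable, and the density vanishes at collisions. Integration by parts therefore has no boundary terms, and $\mathbb E\Xi_i=0$.

The expression $\Xi_i^0$ decreases in $s_i$. With probability tending to one, it is at least its value at $s_i=(x_++\zeta)\sqrt n$, which is $-\sqrt n\,(J'(x_++\zeta)+o_P(1))$. Since $J'(x_+)=0$ and $\Xi_i^0\ge-s_1$, its negative part has mean $o(\sqrt n)$. Also $\Xi_i^-\le\sum_{j<i}\Xi_j^+$. Induction on $i$ in the identity $\mathbb E\Xi_i=0$ now shows that $|\Xi_i^0|$, $\Xi_i^+$ and $\Xi_i^-$ all have mean $o(\sqrt n)$.

For a unit vector $y\in\mathbb R^r$, let $v^2=y^T\Sigma y$. Integrate by parts against $y\cdot(s-\mathbb Es)$ clipped to $[-2v,2v]$. Together with Chebyshev's inequality, this gives $3/4\le2v\,\mathbb E|y\cdot\Xi|$. Hence $v\sqrt n\to\infty$ uniformly in $y$. ∎

## Appendix B: Exponential Moments Up to the Threshold

*Lemma 6:* Fix $\beta,\eta\in(0,1)$ and $L$. There is $p_0>1$ such that

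$$\mathbb E\exp\big(p_0[q(A)+\tfrac12\Pi(D)]\big)=O(1),$$

uniformly over $A\in\mathcal A(\beta,L)$ and $\|D\|_F\le L$ satisfying $T_A^TT_A-N_D^TN_D\succeq\eta I$. In particular, taking $D=0$, both $e^{q(A)}$ and $\ell_A$ are bounded in $L^{p_0}$ on $\mathcal A(\beta,L)$ for some $p_0>1$.

*Proof:* Choose $p>1$ with $p\beta<1$ and $p(1-\eta/2)<1$, and fix $p_0\in(1,p)$. Split $A=A^0+A^1$ and $D=D^0+D^1$, where $A^0,D^0$ are rank-$k$ SVD truncations and $k\ge r$ is a large constant. The remainders have operator norm at most $L/\sqrt k$, and $\Pi$ is additive over both splits. With $M=M_{A^0}$, formula (2) gives $q(A)+\frac12\Pi(D)\le\mathcal E^0+\mathcal E^1$, where

$$\mathcal E^0=Q_{A^0}(w)+\tfrac12\Pi(D^0)+\sum_i(s_i-s_+)M_{ii}+\tfrac p2\|M\|_F^2,$$

$$\mathcal E^1=\omega\langle A^1,X\rangle+\tfrac{p}{2(p-1)}\Pi(A^1)+\tfrac12\Pi(D^1).$$

By Lemma 3, any prescribed exponential moment of $\mathcal E^1$ is bounded once $k$ is large. By Hölder's inequality, it suffices to bound $\mathbb Ee^{p\mathcal E^0}$. Enlarge $k$ so that $A^0,D^0$ satisfy the hypothesis with $\eta/2$.

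Rotate so that $A^0,D^0$ are supported on the leading $2k\times2k$ block. Let $U_1,V_1$ be the first $2k$ rows of $U,V$, and put

$$\mathcal N=m\|U_1\|_F^2+n\|V_1\|_F^2,\quad P_i=\sqrt m\,s_i(U_1)^2,\quad P_i'=\sqrt n\,s_i(V_1)^2,$$

$$\mathcal R=\sum_i\Big(\frac{P_i^2+P_i'^2}4+\frac{P_i^3}{6\sqrt m}+\frac{P_i'^3}{6\sqrt n}\Big).$$

By (F4) and $-\log(1-u)\ge u+u^2/2+u^3/3$, the density of $(\sqrt m\,U_1,\sqrt n\,V_1)$ is at most

$$O(1)\exp\big(-(1-o(1))(\mathcal N/2+\mathcal R)\big). \tag{12}$$

The first two terms of $\mathcal E^0$ total at most $(1-\eta/2)\mathcal N/2$, and $\sqrt n\|M\|_F=O(\mathcal N)$. By the Ky Fan and Horn inequalities, both $(|M_{ii}|)$ and $(s_i(M))$ are weakly majorized by $(\beta\sqrt{P_iP_i'})$. Integrating over $s$ with Lemma 5(a) therefore gives

$$\log\mathbb E[e^{p\mathcal E^0}\mid U,V]\le\big(p(1-\tfrac\eta2)+o(1)\big)\frac{\mathcal N}2+(p\beta)^2\sum_i\Big(\frac{P_iP_i'}2+\frac{(P_iP_i')^{3/2}}{24}\big(m^{-1/2}+n^{-1/2}\big)\Big).$$

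The last sum is at most $\mathcal R$. To see this, note that $u^{3/2}-4\le3(u-1)^2$ for $u\ge0$. This is trivial for $u\le1$ and follows from $u^2-4\le3(u-1)^2$ otherwise. Taking $u=P_i'/P_i$ and using $P_i\le\sqrt m$ gives

$$\frac{(P_iP_i')^{3/2}}{24\sqrt m}\le\frac{P_i^3}{6\sqrt m}+\frac{(P_i-P_i')^2}8 .$$

Adding the symmetric inequality proves the claim.

Multiplying by (12) now leaves $O(1)e^{-c'\mathcal N}$ for some $c'>0$. This is integrable in the fixed dimension $4kr$. ∎

*Lemma 7:* Fix $\beta\in(0,1)$, $L$ and $t>0$. Then $\mathbb Ee^{tf_s(H)}=O(1)$, uniformly over $(m-r)\times(n-r)$ matrices $H\in\mathcal A(\beta,L)$.

*Proof:* We use Talagrand's convexity method for lower tails of partition functions, as in [24]. Let

$$S(B)=\mathbb E_{O,O'}\,e^{\omega\langle OHO',B\rangle-\omega^2\|H\|_F^2/2}.$$

This function is log-convex and orthogonally invariant on both sides. By (3), $e^{-f_s(H)}=\mathbb E[S(B)\mid s]$.

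*First moment.* Pad $H/\sqrt\beta$ with zeros to an $m\times n$ matrix $A$. We have $1=\mathbb Ee^{q(A)-f_s(A_\perp)}$. Hölder's inequality, Lemma 6 and $f_s\ge0$ show that $\mathbb Ee^{-f_s(A_\perp)}$ is bounded away from zero. By Lemma 4, $f_s(A_\perp)\ge f_s(H)$ with probability tending to one. Thus $\mathbb ES(B)$ is bounded away from zero.

*Second moments.* Let $H_1,H_2$ be independent random two-sided rotations of $H$, and let $\chi=\omega^2\langle H_1,H_2\rangle$. Applying (3) to $H_1+H_2$ and using $f_s\ge0$ gives

$$\mathbb ES(B)^2\le\mathbb Ee^\chi,\qquad \mathbb E\|\nabla S(B)\|_F^2\le\mathbb E|\chi|e^\chi .$$

Split $H_2$ into its rank-$k$ truncation and a remainder. By (10), the first part of $\chi$ has a bounded exponential moment at any $p$ with $1<p<\beta^{-2}$, because $m_k\sim m$ and $n_k\sim n$. Again by (10), the second part has any prescribed exponential moment bounded once $k$ is large. Hölder's inequality then bounds both second moments.

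*Lower tail.* By the Paley–Zygmund and Markov inequalities, there are constants $a,K>0$ such that

$$\mathcal G=\{Z:\ S(B)\ge a,\ \|\nabla S(B)\|_F\le K\}$$

has probability bounded away from zero. By invariance we may replace $B$ by the diagonal matrix of $s_{r+1},\dots,s_m$, which is 1-Lipschitz in $Z$. Convexity of $\log S$ gives

$$\log S(B)\ge\log a-(K/a)\operatorname{dist}(Z,\mathcal G).$$

By (F3), this distance has uniformly Gaussian tails. Hence $\mathbb Ee^{tf_s(H)}\le\mathbb ES(B)^{-t}=O(1)$ by Jensen's inequality. ∎

## Appendix C: Proof of Theorem 1

It suffices to treat an arbitrary sequence $A\in\mathcal A(\beta,L)$.

*Step 1: A common probability space.* Adjoin independent $r\times r$ Wishart matrices $S,S'$ with $m$ and $n$ degrees of freedom. Put $\Gamma=US^{1/2}$ and $\Gamma'=VS'^{1/2}$, with stacked columns $\tilde w_i$. Under $\mathbb P_0$, these columns are independent standard Gaussians, independent of $s$. The proposed limit model has likelihood ratio

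$$\lambda_A=(\det T_A)^re^{Q_A(\tilde w)},$$

so we must prove $\mathbb E|\ell_A-\lambda_A|\to0$.

Suppose a symmetric matrix $\Omega$ satisfies $\Omega\succeq\eta I$ and $\Omega-I$ has bounded trace and Frobenius norm. For fixed $p>1$ with $p(1-\eta)<1$,

$$\mathbb Ee^{-\frac p2\tilde w_1^T(\Omega-I)\tilde w_1}=\det(I+p(\Omega-I))^{-1/2}=O(1). \tag{13}$$

Also $\det T_A$ is bounded above and away from zero. Thus $\lambda_A$ is bounded in $L^p$ for some $p>1$.

*Step 2: Factorization.* Since $\mathbb E\|M_A\|_F^2=O(1/n)$ and $s_i-s_+=o_P(\sqrt n)$, formula (4) gives $q(A)=Q_A(w)+o_P(1)$.

The quantity $Q_A(w)$ is a bounded linear combination of the traces of the tight $r\times r$ matrices

$$\omega^2U^TAV,\qquad \omega^2U^TAA^TU,\qquad \omega^2V^TA^TAV.$$

Passing from $w$ to $\tilde w$ multiplies these matrices on both sides by $I+o_P(1)$. Hence $Q_A(w)=Q_A(\tilde w)+o_P(1)$.

Apply Lemma 4 with $\zeta=m^{-1/2}$. By convexity of $t\mapsto f_s(t\bar A)$, with probability tending to one,

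$$0\le f_s(\bar A)-f_s(A_\perp)\le\frac{2\zeta}{\beta^{-1/2}-1}\,f_s(\bar A/\sqrt\beta).$$

The right side is $o_P(1)$ by Lemma 7. Consequently

$$\ell_A=\lambda_A\,\rho(s)\,e^{o_P(1)},\qquad \rho(s)=(\det T_A)^{-r}e^{-f_s(\bar A)}=O(1). \tag{14}$$

The $L^p$ bounds imply $\mathbb E|\ell_A-\lambda_A\rho|\to0$. Integrating out $\tilde w$ shows that $\mathbb E\rho\to1$. It also shows that the law of $s$ under $\mathbb P_A$ is within $o(1)$ in total variation of $\tilde\pi=\rho\pi/\mathbb E\rho$, where $\pi$ is the null density. Both $\pi\propto F(\cdot,0)$ and $\tilde\pi\propto F(\cdot,\bar A)$ are log-concave.

*Step 3: The singular values.* The function $t\mapsto s_i(Z+t\omega A)$ is Lipschitz. Its derivative is $\omega u_i^TAv_i$ whenever the singular value is simple, which holds almost surely for each $t$. Therefore

$$\mathbb E|s_i(Z+\omega A)-s_i(Z)|\le\int_0^1\mathbb E\big[\ell_{tA}\,|(M_A)_{ii}|\big]\,dt=O(n^{-1/2}).$$

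The last step uses Hölder's inequality, Lemma 6, and the bound on all moments of $\sqrt n\,(M_A)_{ii}$ supplied by (10).

Standardize by the map $s\mapsto\Sigma^{-1/2}(s-\mathbb Es)$. By Lemma 5(b), the displacement just bounded becomes $o_P(1)$. By (F5), every subsequence has a further subsequence along which the standardized $\pi$ converges weakly to a law with a density. The standardized $\tilde\pi$ has the same weak limit. Both are log-concave, so both converge in total variation.

Thus $\mathbb E|\rho-1|\to0$. By (14) and the independence of $s$ and $\tilde w$,

$$\ell_A=\lambda_Ae^{o_P(1)},\qquad\mathbb E|\ell_A-\lambda_A|\to0. \tag{15}$$

This proves Theorem 1. ∎

## Appendix D: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2:* Suppose $(\alpha,\theta)$ is admissible, and take any sequence of pairs with $\|A\|_F,\|A'\|_F\le\theta$. Since $q$ is quadratic,

$$\alpha q(A)-(\alpha-1)q(A')=q(A_\alpha)+\tfrac12\Pi(D)-\tfrac12\|M_D\|_F^2 .$$

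Lemmas 1 and 4 then give

$$\ell_A^\alpha\ell_{A'}^{1-\alpha}\le\exp\big(q(A_\alpha)+\tfrac12\Pi(D)+(\alpha-1)f_s(\bar A')\big).$$

By Lemma 2, the matrices $A_\alpha,D$ satisfy the hypotheses of Lemma 6. Together with Lemma 7 and Hölder's inequality, this bounds the left side in $L^p$ for some $p>1$.

By (13) and Lemma 2, $\lambda_A^\alpha\lambda_{A'}^{1-\alpha}$ is also bounded in some $L^p$ with $p>1$. By (15), the difference of these two variables tends to zero in probability, and hence in $L^1$. Therefore

$$\mathbb E\,\ell_A^\alpha\ell_{A'}^{1-\alpha}=R(A,A')^r+o(1),$$

uniformly over pairs. Taking the supremum and applying Lemma 2 proves (6).

If $(\alpha,\theta)$ is not admissible, then $\epsilon_n(\alpha,\theta)\ge\epsilon_n(\alpha,\theta')$ for every admissible $(\alpha,\theta')$. The limits of the right side are unbounded, so $\epsilon_n(\alpha,\theta)\to\infty$. ∎

*Proof of Proposition 1:* Let $\|H\|_F\le1$. Under $\mathbb P_0$, the variable $\sqrt{mn}\,u_i^THv_i$ has bounded moments of all orders by (10), and so does $x_i^THy_i$. As in Step 2, they differ by $o_P(1)$. By (15) and the $L^p$ bounds,

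$$\mathbb E\big[\ell_A\sqrt{mn}\,u_i^THv_i\big]=\mathbb E\big[\lambda_A\,x_i^THy_i\big]+o(1),$$

uniformly in $A$ and $H$. Solving (5) in the singular bases of $A$ gives the cross-covariance $c_nA(I-A^TA)^{-2}$. Channel noise does not affect the mean. Multiplying by the normalization of $\hat G$ and taking the supremum over $H$ proves the first claim.

Given $(U,V)$, the two families in (1) are independent. The inner products $\langle\hat x_i,\hat x_j\rangle$ and $\langle\hat y_i,\hat y_j\rangle$ have means $m(1+\nu)\delta_{ij}$ and $n(1+\nu)\delta_{ij}$. Hence $\mathbb E_A\|\sum_i\hat x_i\hat y_i^T\|_F^2=rmn(1+\nu)^2$, which proves the second claim. ∎
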